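\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\bf Connected pieces of an arrangement of quadratic level sets: paths and optimization in polynomial time when few level sets meet at a point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract}\ We consider $m$ quadratic functions on $\R^n$, at most $k$ of which vanish at any one point, and the sets defined by Boolean conditions on their signs. No convexity, boundedness, genericity or Slater condition is assumed. We prove that the connectivity of all these sets can be read off from two explicit sets of dimension $O(k)$. For rational data and fixed $k$, with $n$ and $m$ part of the input, this yields a deterministic polynomial-time algorithm. It lists the connected components, constructs a path between two given rational points of the same component, and minimizes a quadratic function exactly on each component. The exponent is polynomial in $k$. In particular, the roadmap problem for a fixed number of quadratic inequalities is solvable in polynomial time. For fixed $k$, the integral homology in any fixed degree is also computable in polynomial time.

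\medskip
{\bf Key words} Arrangement of quadratic level sets, connected components, roadmap, nonconvex quadratic programming, local non-global minimizer, fixed point transfer.
\end{quote}

\section{Introduction}

Our starting point is the program
\[
{\rm(P)}\qquad \inf\{f_1(x):x\in\mathcal D\},\qquad
\mathcal D=\{g_1\le0\}\cap\dots\cap\{g_m\le0\}\subset\R^n,
\]
in which all functions are quadratic, meaning polynomials of degree at most two. Here $\{\phi\star\gamma\}$ stands for $\{x:\phi(x)\star\gamma\}$, with $\star\in\{<,\le,=,\ge,>\}$.

For $m=2$, Nguyen and Sheu \cite[2020]{NS20} proposed that the difficulty of (P) is governed by how the connected pieces of the level sets $\{g_i=0\}$ are arranged. They obtained strong duality for a class [Non-Alter] in which these pieces do not alternate. They also observed that, when the pieces do alternate, one may have to minimize over one particular piece of a level set, and thus find a local non-global minimizer. This raises three questions in high dimension. What are the pieces? How does one move inside a piece? How does one optimize over a prescribed piece?

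Earlier results bearing on these questions fall into five groups.
\begin{itemize}
\item{[Separation]} A sublevel set of one quadratic function has at most two pieces. Nguyen and Sheu \cite[2019]{NS19} determined when a second quadric separates them.
\item{[Feasibility]} A fixed number of homogeneous quadratic equations can be tested for a nonzero solution in polynomial time, by Barvinok \cite[1993]{Bar93}. Bienstock \cite[2016]{Bie} solved (P) to any accuracy for fixed $m$ when one constraint is strictly convex. Bienstock and Michalka \cite[2014]{BM} treated ball and linear constraints with few intersections.
\item{[Sampling]} For a polynomial equation in a fixed number of quadratic functions, Grigoriev and Pasechnik \cite[2005]{GP} find a point in every piece in polynomial time. The method does not tell which of these points share a piece.
\item{[Betti numbers]} Building on Agrachev \cite[1990]{Agr}, Basu, Pasechnik and Roy \cite[2009]{BPaR} compute all Betti numbers of a set given by $m$ weak quadratic inequalities in $(nm)^{2^{O(m)}}$ operations. This is the closest earlier result. It counts the pieces in polynomial time for fixed $m$, but produces no paths.
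\item{[Roadmaps]} Paths in general semialgebraic sets are constructed by the roadmap algorithms of Canny \cite[1993]{Can} and Basu, Pollack and Roy \cite[2006]{BPR}. Faster versions for algebraic sets are due to Basu and Roy \cite[2014]{BR} and, in the smooth bounded case, to Safey El Din and Schost \cite[2017]{SS}. All these bounds are at least exponential in $n$, even in degree two.
\end{itemize}
To our knowledge, it was not known whether two points in one piece of a set defined by a fixed number of quadratic inequalities can always be joined by a path of polynomial description length. We construct such paths in polynomial time, for the following larger class.

\begin{itemize}
\item{[$k$-Cross]} The data are an integer $k\ge1$, a quadratic map $f=(f_1,\dots,f_k):\R^n\to\R^k$, and quadratic functions $g_1,\dots,g_m$ satisfying Assumption 1.
\end{itemize}
\noindent{\bf Assumption 1:} No point of $\R^n$ lies on more than $k$ of the level sets $\{g_i=0\}$.
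\medskip

Call $S\subset\R^n$ {\it admissible} if it is a Boolean combination of finitely many sets $\{g_i\star0\}$ and $\{\phi\circ f\star0\}$, where the $\phi$ are polynomials in $k$ variables. Examples are $\mathcal D$, its sublevel sets $\mathcal D\cap\{f_1\le\gamma\}$, and every $\{g_i=0\}$.

Section 2 illustrates the class. In Section 3 we construct closed sets $Y_1\subset Y_2\subset\R^n$, each of dimension $O(k)$ and parametrized by explicit rational maps. Under Assumption 1 they have two properties, for every admissible $S$:
\begin{itemize}
\item[](${\rm C_1}$) every connected component of $S$ meets $Y_1$;
\item[](${\rm C_2}$) two points of $Y_1$ that are joined by a path in $S$ are joined by a path in $S\cap Y_2$.
\end{itemize}
This is the degree zero case of Theorem \ref{main}, which covers homology up to any given degree. Section 4 turns it into an algorithm that answers the three questions for rational data in [$k$-Cross]. The running time is $L^{O(k^c)}$, where $L$ is the input size and $c$ is an absolute constant.

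Three ideas are borrowed. Studying quadrics through the eigenspaces of their linear combinations goes back to \cite{Agr}. Parametrizing points by a few multipliers is the method of \cite{GP}. Fixed points depending on a parameter are treated by Browder \cite[1960]{Bro} and Dold \cite[1976]{Dol}. The new step uses such fixed points to push an entire path into the lowest eigenspaces of the Lagrangian without leaving $S$.

\section{Which arrangements belong to [$k$-Cross]?}

\noindent{\bf $-$ The scope of Assumption 1:}

The assumption is automatic when $m\le k$. Hence every problem with two quadratic constraints, alternating or not, is in [$2$-Cross]. Any number of pairwise disjoint quadrics gives an instance of [$1$-Cross]. Intersections at infinity are not counted.

\begin{example}
Take $g_1=-x_1^2+x_2^2+9$ and $g_2=1-x_1$, as in \cite[Example 2.2]{NS20}. The line $\{g_2=0\}$ runs between the two branches of $\{g_1=0\}$, so the pair is outside [Non-Alter]. It is in [$1$-Cross], and $\mathcal D$ is one of the two pieces of $\{g_1\le0\}$.
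\end{example}

\begin{example}\label{grid}
In $\R^k$, take $p$ parallel hyperplanes orthogonal to each axis. Assumption 1 holds with $m=kp$, and the complement has $(p+1)^k$ pieces. So the exponent of any algorithm that lists the pieces must grow with $k$.
\end{example}

\noindent{\bf $-$ How complicated can the pieces be?}

Proofs of the $\mathcal S$-lemma typically work on a line or a plane through two given points. The next example shows that restricting to subspaces already fails for three quadrics.

\begin{example}\label{universal}
Let $\phi(s)=\sum_\alpha\phi_\alpha s^\alpha$ be a polynomial on $\R^p$ of degree at most $D$, where $D\ge2$. Introduce variables $z_\alpha$ for $|\alpha|\le D$, and write
\begin{equation}\label{squares}
\sum_{i=1}^p\sum_{|\alpha|<D}(s_iz_\alpha-z_{\alpha+e_i})^2+\Big(\sum_\alpha\phi_\alpha z_\alpha\Big)^2
=\|s\|^2F_0(z)-2\sum_{i=1}^ps_iF_i(z)+F_{p+1}(z),
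\end{equation}
where $e_i$ is the $i$th unit vector and the $F_i$ are quadratic forms. Impose $z_0>0$ and the $p+2$ quadratic equations
\[
F_0(z)=1,\qquad F_i(z)=s_i\quad(1\le i\le p),\qquad F_{p+1}(z)=\|s\|^2 .
\]
They force \eqref{squares} to vanish. Their solutions are therefore exactly the points with
\[
\phi(s)=0,\qquad z_\alpha=s^\alpha\Big(\sum_{|\beta|<D}s^{2\beta}\Big)^{-1/2}.
\]
Thus every real algebraic subset of $\R^p$, of any degree, is homeomorphic to an admissible set in [$(p+3)$-Cross].

For $p=1$ and $\phi=0$ we obtain a curve that is a piece of an intersection of three quadrics. No arc of it lies in a hyperplane, because $1+s^2+\dots+s^{2D-2}$ is not the square of a rational function.
\end{example}

So algebraic geometry in fixed dimension embeds into the geometry of a fixed number of quadrics. The next section gives a reduction in the opposite direction.

\section{Reduction to low dimension}

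Put $N=n+1$, number the coordinates of $\R^N$ from $0$, and let $\Sp$ be its unit sphere. Write
\[
\hat x=\frac{(1,x)}{\|(1,x)\|}\quad(x\in\R^n),\qquad
[y]=\frac{(y_1,\dots,y_n)}{y_0}\quad(y\in\R^N,\ y_0\ne0),
\]
and $[E]=\{[y]:y\in E,\ y_0\ne0\}$ for $E\subset\R^N$. A quadratic function $\phi$ has a symmetric matrix $M(\phi)$ with $y^TM(\phi)y=y_0^2\phi([y])$. List the matrices
\[
M(1),\ M(f_1),\dots,M(f_k),\ M(g_1),\dots,M(g_m)
\]
as $Q_1,\dots,Q_\ell$. Set $q_i(y)=y^TQ_iy$ and $q=(q_1,\dots,q_\ell)$. The indices $i>k+1$ are the {\it constraint indices}.

Fix an integer $j\ge0$ and a finite set $\mathcal A\subset\R^n$ of marked points. Put
\[
d=3k+1,\qquad r=d+j+2,\qquad h=r+d,\qquad R=2r+h .
\]
A vector $\omega\in\R^\ell$ is {\it sparse} if it has at most $d$ nonzero entries. With $v(t)=(1,t,\dots,t^n)^T$, define
\begin{equation}\label{A}
A(\omega,\delta,s)=\sum_{i=1}^\ell\omega_iQ_i-\delta\sum_{a=1}^hv(s_a)v(s_a)^T .
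\end{equation}
For each $I\subset\{1,\dots,\ell\}$ with $|I|\le d$, restrict $\omega$ to be supported in $I$, and let
\begin{equation}\label{P}
P_I(\omega,\delta,s,\psi,\alpha,t)=\adj\Big(\sum_{a=0}^R\psi_aA(\omega,\delta,s)^a\Big)\ \sum_{a=1}^R\alpha_av(t_a),
\end{equation}
where $\adj$ is the adjugate. This is a polynomial map into $\R^N$, of degree $O(Rn^2)$, in at most $d+h+3R+2$ real variables.

Let $C$ be the union of the images of all the $P_I$ and of the lines $\R(1,p)$, $p\in\mathcal A$. It is closed under multiplication by real scalars. Define
\begin{equation}\label{Y}
Y_1=\cl\,[C],\qquad Y_2=\cl\,[C+C].
\end{equation}
These sets are semialgebraic, $\mathcal A\subset Y_1\subset Y_2$, and
\[
\dim Y_2\le e:=2(d+h+3R+2)=O(k+j).
\]
Below, $H_i$ denotes singular homology with integer coefficients.

\begin{theorem}\label{main}
Under Assumption 1, the following hold for every admissible set $S$ and every $i\le j$.
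\begin{itemize}
\item[\rm(i)] The map $H_i(S\cap Y_1)\to H_i(S)$ is onto.
\item[\rm(ii)] It has the same kernel as $H_i(S\cap Y_1)\to H_i(S\cap Y_2)$.
\end{itemize}
Hence $H_i(S)$ is isomorphic to the image of $H_i(S\cap Y_1)$ in $H_i(S\cap Y_2)$.
\end{theorem}

Connected semialgebraic sets are path connected, so the case $i=0$ gives $({\rm C_1})$ and $({\rm C_2})$.

Three lemmas prepare the proof. The first explains the shape of \eqref{P}.

\begin{lemma}\label{eig}
Let $\omega$ be sparse, and let $E$ be a sum of full eigenspaces of $A=A(\omega,\delta,s)$ with $\dim E\le R$. Then $E\subset\cl C$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$. The vectors $v(t)$ span $\R^N$, so every $y\in E$ equals $\Pi u$ for some $u=\sum_{a=1}^R\alpha_av(t_a)$. Let $\chi$ be the monic polynomial whose roots are the distinct eigenvalues of $A$ on $E$. Then $\deg\chi\le R$ and $\ker\chi(A)=E$. Consequently
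\[
\tau(\chi(A)+\tau I)^{-1}u\longrightarrow\Pi u=y\qquad(\tau\to0).
\]
The left side is a scalar multiple of a value of \eqref{P}.
\end{proof}

The second lemma says that the last term of \eqref{A} breaks up large multiplicities at the bottom of the spectrum. Write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues.

\begin{lemma}\label{gap}
Suppose $N>R$. There is $s\in\R^h$ such that
\[
\lambda_r(A(\omega,\delta,s))<\lambda_{R+1}(A(\omega,\delta,s))\qquad\text{for all sparse $\omega$ and all }\delta>0 .
\]
\end{lemma}

\begin{proof}
Let $\mathbb F\subset\R$ be the field generated by the entries of the $Q_i$. Choose $s_1,\dots,s_h$ algebraically independent over $\mathbb F$. Suppose that $\lambda_r(A)=\lambda_{R+1}(A)=\lambda$ for some sparse $\omega$ and some $\delta>0$.

Then $\ker(A-\lambda I)$ has dimension at least $R-r+2>r+h$. Those of its vectors that are orthogonal to all $v(s_a)$ lie in $E=\ker(\sum\omega_iQ_i-\lambda I)$, so $\dim E\ge r$. In particular $\lambda$ is algebraic over $\mathbb F(\omega)$, and $\mathbb F'=\mathbb F(\omega,\lambda)$ has transcendence degree at most $d$ over $\mathbb F$. Hence $h-d=r$ of the $s_a$, say $s_1,\dots,s_r$, are algebraically independent over $\mathbb F'$.

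Choose linearly independent $u_1,\dots,u_r\in E$ with entries in $\mathbb F'$. The polynomials $u_a^Tv(t)$ are linearly independent. So $\det\big(u_a^Tv(t_b)\big)_{a,b\le r}$ is a nonzero polynomial over $\mathbb F'$, and it does not vanish at $(s_1,\dots,s_r)$. For every nonzero $u$ in the span of the $u_a$, it follows that
\[
u^T(A-\lambda I)u=-\delta\sum_{a=1}^h\big(v(s_a)^Tu\big)^2<0 .
\]
This gives $\lambda_r(A)<\lambda$, a contradiction.
\end{proof}

The third lemma is a special case of Dold's fixed point transfer \cite[1976]{Dol}. We include its short proof. Let $\Omega$ be the closed unit ball of $\R^\ell$.

\begin{lemma}\label{transfer}
Let $B$ be a compact metric space and let $b:\Omega\times B\to\operatorname{int}\Omega$ be continuous. Let $U\subset\Omega\times B$ be an open set containing $F=\{(\omega,\xi):b(\omega,\xi)=\omega\}$. For closed $B'\subset B$ put $U_{B'}=U\cap(\Omega\times B')$. There are homomorphisms
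\[
\tau_{B'}:H_i(B')\to H_i(U_{B'})
\]
which commute with inclusions of closed subsets and are right inverses of the maps induced by the projections $U_{B'}\to B'$.
\end{lemma}

\begin{proof}
Put $V=\Omega\times B'$ and $\Delta(\omega,\xi)=\omega-b(\omega,\xi)$. Let $o_\Omega$ generate $H_\ell(\Omega,\partial\Omega)$, and let $o$ generate $H^\ell(\R^\ell,\R^\ell\setminus0)$. The set $F$ is closed and misses $\partial\Omega\times B$. Given $\alpha\in H_i(B')$, send $o_\Omega\times\alpha$ through
\[
H_{\ell+i}(V,\partial\Omega\times B')\to H_{\ell+i}(V,V\setminus F)\cong H_{\ell+i}(U_{B'},U_{B'}\setminus F)\to H_i(U_{B'}).
\]
The isomorphism is excision, and the last map is the cap product with $\Delta^*o$. Each step is natural in $B'$.

As a map $(V,\partial\Omega\times B')\to(\R^\ell,\R^\ell\setminus0)$, $\Delta$ is homotopic to $(\omega,\xi)\mapsto\omega$ through the maps $\omega-tb$, $0\le t\le1$. So the resulting class projects to $\pm\alpha$, with a sign depending only on $\ell$ and $i$. Multiplying by this sign defines $\tau_{B'}(\alpha)$.
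\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
We may assume $S\ne\emptyset$. Multiplying the $Q_i$ by positive numbers does not change $C$, so we may also assume $\|Q_i\|\le1$, keeping $q_1(y)=y_0^2$.

\medskip
\noindent{\it Step 1: a compact model of $S$.}
Identify $\R^n$ semialgebraically with an open ball. Triangulate the closed ball so that $S$ and $S\cap Y_1$ are unions of open simplices \cite[Chapter 5]{BPR}. Any union of open simplices deformation retracts onto its {\it core}, the subcomplex of the barycentric subdivision spanned by the barycenters of those simplices.

Let $T$ and $T_0$ be the $(j+1)$-skeleta of the cores of $S$ and $S\cap Y_1$. They are compact and semialgebraic, $T_0\subset T\cap Y_1$, and the inclusions induce
\begin{equation}\label{model}
H_i(T)\cong H_i(S),\qquad H_i(T_0)\cong H_i(S\cap Y_1)\qquad(i\le j).
\end{equation}

\noindent{\it Step 2: boxes that keep us inside $S$.}
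Let $2\sigma=\min_{x\in T}\hat x_0^2$ and $\Sigma=\{y\in\Sp:y_0^2\ge\sigma\}$. By Assumption 1 and compactness, there is $\eta\in(0,1)$ such that
\begin{equation}\label{few}
\text{each $y\in\Sigma$ satisfies $|q_i(y)|\le2\eta$ for at most $k$ constraint indices.}
\end{equation}
For $x\in T$ define a box $K(x)=\prod_iK_i(x)\subset\R^\ell$ as follows. For $i\le k+1$, let $K_i(x)=\{q_i(\hat x)\}$. For a constraint index, let $K_i(x)$ be the closed interval with endpoints $\eta q_i(\hat x)$ and $q_i(\hat x)/\eta$. The box contains $q(\hat x)$ and depends continuously on $x$.

If $y\in\Sp$ and $q(y)\in K(x)$, then $y_0^2=\hat x_0^2>0$ and $f([y])=f(x)$. Moreover, each $g_i$ has the same sign at $[y]$ as at $x$. Hence $[y]\in S$. Put
\[
W=\{y\in\Sp:q(y)\in K(x)\text{ for some }x\in T\},
\]
\[
W_1=W\cap\cl C,\qquad W_2=W\cap\cl(C+C).
\]
These are compact semialgebraic sets with $[W]\subset S$, $[W_1]\subset S\cap Y_1$ and $[W_2]\subset S\cap Y_2$. Also $\hat x\in W$ for $x\in T$, and $\hat x\in W_1$ for $x\in T_0$.

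Triangulate $\Sp$ with $W,W_1,W_2$ as subcomplexes. Define $\varrho:\Sp\to\Sp$ by replacing each barycentric coordinate $t$ with $\max\{t-\frac1{2N},0\}$ and renormalizing. This map sends every closed simplex into itself, so on each subcomplex it is homotopic to the identity. It also sends a neighborhood of any point into the smallest closed simplex containing that point. Hence there is $\zeta>0$ such that $\varrho$ maps the $\zeta$-neighborhood of each of $W,W_1,W_2$ into that same set.

By compactness we can choose $0<\varepsilon<\min\{\sigma,\eta,\zeta\}$ with the following property. Whenever $y\in\Sp$ and $\dist(q(y),K(x))<\varepsilon$ for some $x\in T$,
\begin{equation}\label{near}
\begin{gathered}
\dist(y,W)<\zeta,\\
\dist(y,C)\le\varepsilon\ \Rightarrow\ \dist(y,W_1)<\zeta,\\
\dist(y,C+C)\le\varepsilon\ \Rightarrow\ \dist(y,W_2)<\zeta .
\end{gathered}
\end{equation}

\noindent{\it Step 3: filtering toward the lowest eigenvectors.}
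Take $s$ from Lemma \ref{gap}. If $N\le R$, take any $s$ and read $\lambda_{R+1}$ as $+\infty$. Fix $\delta>0$ with $\delta\sum_a\|v(s_a)\|^2\le\varepsilon/4$, and write $A_\omega=A(\omega,\delta,s)$. Let $\Omega_d$ be the closed set of sparse vectors in $\Omega$.

We choose $w\in\R^N$ with $\|w\|\le\varepsilon/2$ so that $u=\hat x+w$ has two properties for all $x\in T$.
\begin{itemize}
\item[(a)] For all $\omega\in\Omega$, we have $u^TA_\omega u/\|u\|^2<\omega^Tq(\hat x)+\varepsilon/4$.
\item[(b)] If $N>R$ and $\omega\in\Omega_d$, then $u$ is not orthogonal to the sum of the eigenspaces of $A_\omega$ with eigenvalues below $\lambda_{R+1}(A_\omega)$.
\end{itemize}
Property (a) holds for all small $w$, since $\hat x^TA_\omega\hat x\le\omega^Tq(\hat x)$. The subspace in (b) has dimension at least $r$, by Lemma \ref{gap}. So the vectors $w$ violating (b) for some $(\omega,x)$ form a semialgebraic set of dimension at most
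\[
\dim\Omega_d+\dim T+N-r\le d+(j+1)+N-r=N-1 .
\]
A suitable $w$ therefore exists.

For $(\omega,x,\theta)\in\Omega\times T\times[0,1]$, put
\[
\gamma=\min\{\omega^Tq(\hat x)+\varepsilon/4,\ \lambda_{R+1}(A_\omega)\},\qquad
\mu=\min\{1,\ \theta+\dist(\omega,\Omega_d)\},
\]
\begin{equation}\label{filter}
\tilde y=\mu u+(1-\mu)(\gamma I-A_\omega)_+\,u,\qquad y(\omega,x,\theta)=\tilde y/\|\tilde y\| .
\end{equation}
Here $(\cdot)_+$ is the positive part of a symmetric matrix.

We check that $\tilde y\ne0$. If $\mu>0$, this follows from $\|\tilde y\|\ge\mu\|u\|\ge\mu/2$. If $\mu=0$, then $\omega$ is sparse, and $u$ has a nonzero component on the eigenvalues below $\gamma$. This follows from (a) or from (b), according to which term attains the minimum defining $\gamma$. So $y$ is well defined and continuous.

We have $\tilde y=\chi(A_\omega)u$ for a nonnegative nonincreasing function $\chi$. In an orthonormal eigenbasis of $A_\omega$,
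\[
\sum_{a,a'}u_a^2u_{a'}^2(\lambda_a-\lambda_{a'})\big(\chi(\lambda_a)^2-\chi(\lambda_{a'})^2\big)\le0,
\]
which says that $y^TA_\omega y\le u^TA_\omega u/\|u\|^2$. By the choice of $\delta$, $\omega^Tq(y)\le y^TA_\omega y+\varepsilon/4$. Together with (a), this gives
\begin{equation}\label{key}
\omega^T\big(q(y)-q(\hat x)\big)<\varepsilon/2\qquad\text{on }\Omega\times T\times[0,1].
\end{equation}

\noindent{\it Step 4: letting the multiplier respond to the violation.}
Let $z$ be the point of $K(x)$ nearest to $q(y)$. Put $\rho=q(y)-z$ and
\[
b(\omega,x,\theta)=\frac{\rho}{2\max\{\|\rho\|,\varepsilon\}}\in\operatorname{int}\Omega .
\]
The map $b$ is continuous. Consider a fixed point, $b(\omega,x,\theta)=\omega$.

First, $\|\rho\|<\varepsilon$. Otherwise $\omega=\rho/(2\|\rho\|)$. Since $q(\hat x)$ lies in the convex set $K(x)$, we have $\rho^T(z-q(\hat x))\ge0$. Then $\omega^T(q(y)-q(\hat x))\ge\|\rho\|/2\ge\varepsilon/2$, contrary to \eqref{key}. In particular $|y_0^2-\hat x_0^2|<\sigma$, so $y\in\Sigma$.

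Second, $\omega=\rho/(2\varepsilon)$ is sparse. Indeed, if $\rho_i\ne0$ for a constraint index $i$, then $q_i(y)$ is within $\varepsilon$ of an endpoint of $K_i(x)$. For the endpoint $\eta q_i(\hat x)$, this gives $|q_i(y)|\le\eta+\varepsilon\le2\eta$. For the other endpoint, it gives $|q_i(\hat x)|\le\eta(1+\varepsilon)\le2\eta$. By \eqref{few}, each alternative occurs for at most $k$ indices. So $\omega$ has at most $(k+1)+2k=d$ nonzero entries.

It follows that $\mu=\theta$. The range $E$ of $(\gamma I-A_\omega)_+$ is a sum of full eigenspaces, and $\dim E\le R$ because $\gamma\le\lambda_{R+1}(A_\omega)$. Lemma \ref{eig} gives $E\subset\cl C$. Now \eqref{filter} shows:
\begin{itemize}
\item if $\theta=0$, then $y\in E\subset\cl C$;
\item if $x\in T_0$, then $y$ is within $\mu\|w\|/\|\tilde y\|\le\varepsilon$ of $E+\R\hat x\subset\cl(C+C)$.
\end{itemize}

\noindent{\it Step 5: transferring cycles.}
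Let $B=T\times[0,1]$. Let $U\subset\Omega\times B$ consist of the points $(\omega,x,\theta)$ that satisfy the three conditions
\[
\dist(y,W)<\zeta,\qquad \theta=0\Rightarrow\dist(y,W_1)<\zeta,\qquad x\in T_0\Rightarrow\dist(y,W_2)<\zeta .
\]
Its complement is a union of three closed sets, so $U$ is open. By Step 4 and \eqref{near}, it contains all fixed points of $b$. Thus Lemma \ref{transfer} applies.

The continuous map $G=[\varrho(y)]:U\to S$ behaves as follows.
\begin{itemize}
\item Over $T\times\{0\}$ it takes values in $S\cap Y_1$.
\item Over $B'=(T\times\{0\})\cup(T_0\times[0,1])$ it takes values in $S\cap Y_2$.
\item Over $T\times\{1\}$ it is homotopic in $S$ to the projection onto $x$. Over $T_0\times\{1\}$ this homotopy stays in $S\cap Y_1$.
\end{itemize}
For the last item, note that $y=(\hat x+w)/\|\hat x+w\|$ when $\theta=1$. Shrinking $w$ to $0$ keeps this vector within $2\|w\|<\zeta$ of $\hat x$. We then deform $\varrho$ to the identity.

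Let $\alpha\in H_i(T)$. Its copies $\alpha_0$ on $T\times\{0\}$ and $\alpha_1$ on $T\times\{1\}$ agree in $H_i(B)$. Hence, in $H_i(S)$,
\[
\alpha=G_*\tau_{T\times\{1\}}(\alpha_1)=G_*\tau_{T\times\{0\}}(\alpha_0).
\]
The right side comes from $H_i(S\cap Y_1)$. With \eqref{model}, this proves (i).

Next let $\beta\in H_i(T_0)\cong H_i(S\cap Y_1)$ vanish in $H_i(S)$. By \eqref{model} it vanishes in $H_i(T)$. So its copy $\beta_1$ on $T_0\times\{1\}$ vanishes in $H_i(B')$. Hence, in $H_i(S\cap Y_2)$,
\[
\beta=G_*\tau_{T_0\times\{1\}}(\beta_1)=G_*\tau_{B'}(0)=0 .
\]
The opposite inclusion of kernels is trivial, and (ii) follows. \hfill$\Box$

\section{Computing the pieces under Assumption 1}

In this section all data are rational. The {\it size} of a formula is a number $\ge2$ that bounds its bit length and the degrees of its polynomials. The input consists of $f$, the $g_i$, a formula for an admissible set $S$, and the marked points $\mathcal A\subset S$. Its size, measured in the same way, is $L\ge\max\{n,m,k\}$.

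\begin{theorem}\label{alg}
There are an absolute constant $c$ and a deterministic algorithm which, for rational input satisfying Assumption 1, computes the following in $L^{O(k^c)}$ bit operations:
\begin{itemize}
\item[\rm(i)] exactly one point, with real algebraic coordinates, in each connected component of $S$, and the component of each marked point;
\item[\rm(ii)] for any two marked points in the same component, a continuous path $[0,1]\to S$ joining them, each coordinate being given by a quantifier-free formula for its graph;
\item[\rm(iii)] for each component $\Gamma$, a quantifier-free formula for $f(\Gamma)\subset\R^k$.
\end{itemize}
For fixed $k$ and $j$, the groups $H_0(S),\dots,H_j(S)$ are also computable in polynomial time.
\end{theorem}

We use three standard algorithms from \cite{BPR}, stated for formulas of size $\Lambda$ in $\nu\ge2$ real variables.
\begin{itemize}
\item[(T1)] A bounded number of blocks of quantifiers can be eliminated in time $\Lambda^{\nu^{O(1)}}$ (Chapter 14).
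\item[(T2)] For a set given without quantifiers, one can compute in time $\Lambda^{\nu^{O(1)}}$ formulas for its components, an algebraic point in each, and a path in the set between two rational points of one component (Chapter 16). The path is a list of algebraic arcs, each parametrized by a coordinate. After rescaling the parameters, (T1) gives a formula for its graph.
\item[(T3)] For fixed $\nu$, a closed ball can be triangulated in polynomial time, compatibly with given semialgebraic subsets (Chapters 5 and 11).
\end{itemize}
To apply them with $\nu=O(e)$, we project $Y_2$ into a space of low dimension.

\begin{lemma}\label{embed}
In time $L^{e^{O(1)}}$ one can compute a quadratic map $\pi:\R^n\to\R^{k+2e+2}$ which has $f_1,\dots,f_k$ among its coordinates and maps $Y_2$ homeomorphically onto $\pi(Y_2)$. In the same time one can compute quantifier-free formulas for $\pi(Y_1)$, for $\pi(Y_2)$, and for the graphs
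\[
Z_\phi=\{(\pi(x),\phi(x)):x\in Y_2\},\qquad\phi\in\{g_1,\dots,g_m,x_1,\dots,x_n\}.
\]
\end{lemma}

\begin{proof}
The set $C+C$ is the union of the images of $L^{O(k)}$ polynomial maps $P:\R^e\to\R^N$ of degree $O(en^2)$. Their coefficients can be found from \eqref{P} by interpolation within the time allowed.

Let $l_t(x)=\sum_{i=1}^nx_it^i$. For $\mathbf t\in\R^{2e+1}$, put
\[
\pi_{\mathbf t}(x)=\big(\|x\|^2,\ f(x),\ l_{t_1}(x),\dots,l_{t_{2e+1}}(x)\big).
\]
The first coordinate makes $\pi_{\mathbf t}$ proper. So, for any quadratic $\phi$, the image of $Y_2$ under $(\pi_{\mathbf t},\phi)$ is the closure of the image of $[C+C]$. A point $(z,\xi)$ belongs to it if and only if
\begin{equation}\label{formula}
\forall\varepsilon>0\ \ \exists u\in\R^e\quad
\bigvee_P\Big(P_0(u)\ne0\ \wedge\ \big\|(\pi_{\mathbf t},\phi)([P(u)])-(z,\xi)\big\|^2<\varepsilon\Big).
\end{equation}
Multiplying each inequality by $P_0(u)^4$ clears its denominators. The result is a formula in $O(e)$ variables of size $L^{e^{O(1)}}$. The variables $x_1,\dots,x_n$ do not occur in it.

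Call $\mathbf t$ {\it bad} if $\pi_{\mathbf t}$ is not injective on $Y_2$. For fixed $x\ne x'$, only finitely many $\mathbf t$ satisfy $\pi_{\mathbf t}(x)=\pi_{\mathbf t}(x')$. Since $\dim(Y_2\times Y_2)\le2e$, the bad set has empty interior in $\R^{2e+1}$.

Furthermore, $\mathbf t$ is bad exactly when there are $t_0$, $z$ and $\xi\ne\xi'$ such that both $(z,\xi)$ and $(z,\xi')$ satisfy \eqref{formula} with $\phi=l_{t_0}$. By (T1) we obtain a quantifier-free formula for the bad set. A point at which none of its nonzero polynomials vanishes is not bad, since the formula has a constant truth value near that point. We find such a point $\mathbf t$ by searching an integer grid whose side exceeds the sum of the degrees.

Take $\pi=\pi_{\mathbf t}$. It is continuous, proper and injective on the closed set $Y_2$, hence a homeomorphism onto its image. Applying (T1) to \eqref{formula} gives $Z_\phi$ and $\pi(Y_2)$. Using $C$ in place of $C+C$ gives $\pi(Y_1)$.
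\end{proof}

\noindent{\bf Proof of Theorem \ref{alg}.}
Take $j=0$, so that $e=O(k)$. From $Z_{g_i}$ we obtain the sets $\pi(Y_2\cap\{g_i\star0\})$, one index at a time. Conditions on $f(x)$ are conditions on coordinates of $\pi(x)$. Since $\pi$ is injective on $Y_2$, it respects Boolean operations there. This gives quantifier-free formulas for
\[
X_1=\pi(S\cap Y_1)\subset X_2=\pi(S\cap Y_2)\subset\R^{O(k)} .
\]

(i) Compute the components of $X_2$ by (T2), and keep those that meet $X_1$. By $({\rm C_1})$ and $({\rm C_2})$, they correspond bijectively to the components of $S$. The component $\Gamma'$ corresponding to $\Gamma$ satisfies
\begin{equation}\label{sandwich}
\pi(\Gamma\cap Y_1)\subset\Gamma'\subset\pi(\Gamma\cap Y_2).
\end{equation}
A marked point $p$ lies in $Y_1$, so $p\in\Gamma$ if and only if $\pi(p)\in\Gamma'$. A sample point $z\in\Gamma'$ is lifted to $\Gamma$ one coordinate at a time: $x_i$ is the unique $\xi$ with $(z,\xi)\in Z_{x_i}$.

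(ii) Use (T2) to join the images of the two marked points by a path $z(t)$ in $\Gamma'$. Its lift to $Y_2$ is a continuous path in $S$. The graph of its $i$th coordinate is $\{(t,\xi):(z(t),\xi)\in Z_{x_i}\}$, to which (T1) applies.

(iii) Let $x\in\Gamma$. The set $S\cap\{f=f(x)\}$ is admissible, and Theorem \ref{main} allows real coefficients. By $({\rm C_1})$, the component of $x$ in this set meets $Y_1$. Hence $f(\Gamma)=f(\Gamma\cap Y_1)$. By \eqref{sandwich}, $f(\Gamma)$ is a coordinate projection of $\Gamma'$, and (T1) computes it.

Every output passes through a bounded number of successive calls to (T1) and (T2), each in $O(k)$ variables. The total time is therefore $L^{O(k^c)}$.

For the homology, construct $X_1\subset X_2$ with the given $j$. Map the ambient space onto an open ball, triangulate by (T3), and pass to the cores as in Step 1. By Theorem \ref{main}, $H_i(S)$ is the image of $H_i(X_1)\to H_i(X_2)$. This group is obtained from Smith normal forms, which are computable in polynomial time \cite[1979]{KB}. \hfill$\Box$

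\medskip
Assumption 1 can itself be checked in time $L^{O(k^c)}$. For every $k+1$ of the $g_i$, apply part (i), with $k+1$ in place of $k$, to their common zero set.

\subsection{Optimizing over a prescribed piece}

\begin{corollary}\label{opt}
Let {\rm(P)} have rational data and satisfy Assumption 1. The following can be done in time $L^{O(k^c)}$, where $L$ includes the size of $p$, $p'$ and $\gamma$.
\begin{itemize}
\item[\rm(i)] For each component of $\mathcal D$, or of any $\{g_i=0\}$, compute the exact infimum of $f_1$ (possibly $-\infty$), decide whether it is attained, and if so find a minimizer.
\item[\rm(ii)] Given rational $p,p'\in\mathcal D$ and rational $\gamma$, find a feasible path from $p$ to $p'$ on which $f_1\le\gamma$, or report that none exists.
\item[\rm(iii)] Decide whether a rational point $p\in\mathcal D$ is a local minimizer of {\rm(P)}.
\end{itemize}
\end{corollary}

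\begin{proof}
(i) Theorem \ref{alg}(iii) gives the interval $f_1(\Gamma)$, and with it the infimum and its attainment. If the infimum is attained, use (T1) and (T2) to find a point of $\Gamma'$ whose $f_1$-coordinate is least, and lift it.

(ii) If $f_1(p),f_1(p')\le\gamma$, apply Theorem \ref{alg} to $\mathcal D\cap\{f_1\le\gamma\}$ with $\mathcal A=\{p,p'\}$. Otherwise there is no such path.

(iii) We may assume $k\ge2$ and take $f_2(x)=\|x-p\|^2$. The point $p$ is a local minimizer exactly when $f_2$ is bounded away from $0$ on $\mathcal D\cap\{f_1<f_1(p)\}$. Theorem \ref{alg}(iii) decides this.
\end{proof}

Without a bound on $k$, the question in (iii) is co-NP-hard even for linear constraints. See Murty and Kabadi \cite[1987]{MK}.

\section{Final Discussions}

Alternation of level sets can destroy strong duality and can force a search on one particular piece. Corollary \ref{opt} shows that this search remains polynomial as long as a bounded number of level sets pass through each point. The reason is Theorem \ref{main}: a path can be rerouted so that each of its points lies, up to a limit, in the span of an endpoint and $O(k)$ lowest eigenvectors of a slightly perturbed Lagrangian. The multiplier changes along the path. By Example \ref{universal}, no fixed proper subspace could serve in general.

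These are complexity results, and we do not claim that the algorithm is practical. Two questions remain open. The exponent must grow at least linearly in $k$ by Example \ref{grid}, while we prove only a polynomial bound on it. Also, the transfer in Lemma \ref{transfer} acts on homology, so the proof does not show whether the fundamental group of $S$ can be recovered from $Y_1$ and $Y_2$.

\end{document}
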